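# A Short Proof of the Small-Complexity Theorem for Rank-one Generalized Matrix Completion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Yalcin, Lavaei and Sojoudi measure the complexity of a rank-one generalized matrix completion problem by its inverse distance to the non-identifiable instances. Their main theorem states that an instance of nearly minimal complexity has no spurious second-order critical points. We give a short and elementary proof. The new step is a sign argument: if the weight matrix is negative definite on the vectors with zero sum, and the ground truth has no zero entry, then the only critical points are the origin and the two global solutions. This hypothesis is open, so the strict-saddle and perturbation estimates of the original proof are not needed. We also reprove the companion theorems for the symmetric problem, and we show that the constant in the main theorem must depend on the dimension.

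## 1 Introduction

Given a symmetric matrix $C\in\mathbb R^{n\times n}$ of non-negative weights and a ground truth $u^*\in\mathbb R^n$, the *rank-one generalized matrix completion* problem is

$$
\min_{u\in\mathbb R^n}\ g(u;C,u^*):=\sum_{i,j\in[n]}C_{ij}(u_iu_j-u_i^*u_j^*)^2. \tag{1.1}
$$

A *spurious second-order critical point* (SSCP) is a point $u\ne\pm u^*$ with zero gradient and positive semi-definite Hessian. A *spurious local minimum* is a local minimum other than $\pm u^*$.

Zhang, Yalcin, Lavaei and Sojoudi [9] introduced a complexity metric $\mathbb D_\alpha(C,u^*)$ for this problem. For a particular weight $\alpha^*$, its least value is $n/(4\alpha^*)$. Their main guarantee [9, Theorem 4.1] provides, for each $n\geq5$, a constant $\delta>1/4$ such that no instance with $\mathbb D_{\alpha^*}\le\delta n/\alpha^*$ has an SSCP.

Their proof first finds the instances of least complexity, using a graph-theoretic description of the non-identifiable instances. It then proves a quantitative strict-saddle property at the minimizers by a case analysis [9, Appendix D.1]. Finally, it transfers that property to nearby instances. The objective is not coercive at the minimizers, so the transfer requires a separate bound on the critical points of all perturbed problems [9, Appendix D.2]. This suggests the following question:

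> *Do the instances of least complexity satisfy an open condition that rules out spurious critical points directly?*

We show that they do. Our results are as follows.

1. We prove the main theorem of [9], stated here as Theorem 4.1. **The entire proof consists of Lemma 2.1, Lemma 4.1 and one paragraph of compactness**, and it uses no result from [9]. The conclusion is also stronger, since all first-order critical points are determined.
2. We give short proofs of the two companion results: the version for a second weight $\alpha^\diamond$, and the existence of spurious local minima at large complexity.
3. We show that $\delta<1/4+9/(4n)$ is necessary for $n\ge9$. Hence the theorem has no dimension-free version.

The second and third items are not needed for the first. We do not treat the asymmetric problem.

### 1.1 Related works

The metric of [9] develops an earlier proposal in [8] and is analogous to Renegar's distance to ill-posedness [7]. We know of no proof of the main theorem other than the original one. Our Lemma 2.1 is a form of the description of the minimizers in [9, Section 2.1]. Its two test perturbations, and the idea of averaging them, come from [9, Appendix B]; we only shorten that argument. Lemma 2.2 is the standard odd-cycle argument, which is also used in [6, 9].

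Weighted rank-one approximation is NP-hard in general [4]. The usual deterministic landscape guarantees require the largest and smallest weights to be comparable [3, 5]. They do not apply near the minimizers of $\mathbb D_{\alpha^*}$, whose diagonal weights vanish. They do apply for $\alpha^\diamond$, where we use the Hessian identity of Ge, Jin and Zheng [3].

The closest precedent for Lemma 4.1 is due to Ma, Olshevsky, Saligrama and Szepesvári [6]. For connected non-bipartite observation graphs, they show that a positive ground truth is the only positive critical point. Fattahi and Sojoudi [2] prove an analogue for the $\ell_1$-loss. Step II of our lemma reproves the case of the result of [6] that we need. What we add is Step I, which places every nonzero critical point in the orthant of $u^*$ or of $-u^*$. It uses the splitting of a vector into positive and negative parts, a familiar device from Perron–Frobenius theory. See [1] for that theory and for conditionally definite matrices.

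### 1.2 Notation

We write $[n]=\{1,\dots,n\}$, and a *pair* is a two-element subset of $[n]$. The all-ones vector is $\mathbf 1$, the standard basis vectors are $e_i$, and the identity matrix is $I$. The norm $\|\cdot\|_1$ is taken entry-wise. We set

$$
C^0:=\frac{\mathbf 1\mathbf 1^T-I}{n(n-1)}.
$$

### 1.3 Organization

Section 2 recalls the metric and identifies its minimizers. Section 3 explains why $\delta$ depends on $n$. Section 4 proves the main theorem and treats its companions, and Section 5 concludes. The appendix contains only proofs that the main theorem does not use.

## 2 Complexity metric and basic properties

We use the definitions of [9]. Let $\mathcal P$ be the compact set of instances $(C,u^*)$ of (1.1) with $\|C\|_1=\|u^*\|_1=1$. An instance is *degenerate* if $g(u;C,u^*)=0$ for some $u\ne\pm u^*$. Let $\mathcal D\subset\mathcal P$ be the set of degenerate instances.

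**Definition 2.1 ([9]).** For $\alpha\in[0,1]$ and $(C,u^*)\in\mathcal P$, put

$$
\mathbb T_\alpha(C,u^*):=\inf_{(\tilde C,\tilde u^*)\in\mathcal D}\Big[\alpha\|C-\tilde C\|_1+(1-\alpha)\|u^*-\tilde u^*\|_1\Big].
$$

The *complexity* of the instance is $\mathbb D_\alpha:=1/\mathbb T_\alpha$, with $1/0=+\infty$.

As a distance to a set, $\mathbb T_\alpha$ is continuous. The two weights considered in [9] are

$$
\alpha^*:=\frac{n^2-5n+4}{n^2-3n-2},\qquad \alpha^\diamond:=\frac n{n+2}.
$$

We abbreviate

$$
\theta:=\frac{1-\alpha^*}{2\alpha^*}=\frac{n-3}{(n-1)(n-4)},\qquad a_i:=|u_i^*|,\qquad r_i:=\sum_{j\ne i}C_{ij}.
$$

### 2.1 Instances of least complexity

We use two operations that preserve $\mathcal P$.

- To *move the weight* of a pair $\{i,j\}$, set $C_{ij}=C_{ji}=0$ and add the removed mass symmetrically elsewhere. This changes $C$ by $4C_{ij}$ in $\ell_1$-norm.
- To *concentrate* $u^*$ on a set $S$, set the entries outside $S$ to zero and restore the norm by moving one entry in $S$ away from zero. This changes $u^*$ by $2(1-\sum_{i\in S}a_i)$ in $\ell_1$-norm.

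**Lemma 2.1.** *Suppose that $n\ge5$ and $\mathbb T_{\alpha^*}(C,u^*)\ge4\alpha^*/n$. Then $C=C^0$ and $|u_i^*|=1/n$ for all $i$.*

*Proof.* **Step I.** Move the weights of all pairs containing $i$ onto $C_{ii}$. If $u^*$ has no zero entry, the new instance is degenerate, because the sign of $u_i^*$ can be flipped. Hence

$$
\mathbb T_\alpha(C,u^*)\le4\alpha r_i, \tag{2.1}
$$

and by continuity this holds for every $u^*$. The hypothesis gives $r_i\ge1/n$ for all $i$. Since $\sum_i(r_i+C_{ii})=1$, we obtain $r_i=1/n$ and $C_{ii}=0$.

**Step II.** Take disjoint pairs $\{i,j\}$ and $\{k,\ell\}$. Move their weights onto $\{i,k\}$, and concentrate $u^*$ on $\{i,j,k,\ell\}$. The new instance is degenerate, because entries $i,j$ can be doubled while entries $k,\ell$ are halved. Its distance from $(C,u^*)$ is $4\alpha^*(b_{ij}+b_{k\ell})$, where

$$
b_{ij}:=C_{ij}+\theta\left(\tfrac12-a_i-a_j\right).
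$$

Thus $b_{ij}+b_{k\ell}\ge1/n$ for all disjoint pairs. But the mean of $b_{ij}$ over all pairs is

$$
\frac1{n(n-1)}+\theta\,\frac{n-4}{2n}=\frac1{2n},
$$

so all these inequalities are equalities. Since $n\ge5$, two overlapping pairs are both disjoint from some third pair, and so they have the same value of $b$. Therefore $b$ is constant. The identity

$$
\sum_{j\ne i}b_{ij}=\frac1n+\theta\left(\frac{n-3}2-(n-2)a_i\right)
$$

now shows that $a_i$ is constant. By the definition of $b$, so is $C_{ij}$ for $i\ne j$. The normalization fixes both constants. ∎

### 2.2 Auxiliary properties

The next two lemmas are not used in the proof of the main theorem. They are proved in Appendix A.

For an instance $(C,u^*)$, let $S$ be the support of $u^*$. Let $\mathbb G_1$ be the graph on $S$, with loops allowed, that joins $i$ and $j$ when $C_{ij}>0$. We call the instance *anchored* if no component of $\mathbb G_1$ is bipartite and every $i\notin S$ has $C_{ij}>0$ for some $j\in S$.

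**Lemma 2.2.** *For an anchored instance, the zeros of $g$ are exactly the vectors obtained from $u^*$ by changing its sign on a union of components of $\mathbb G_1$.*

**Lemma 2.3.** *Suppose that $n\ge5$, $s\in(0,1]$ and $(C,u^*)\in\mathcal P$. If $C\ge sC^0$ entry-wise and $a_i\ge s/n$ for all $i$, then $\mathbb D_{\alpha^*}(C,u^*)\le n/(4\alpha^*s)$.*

The case $s=1$ shows that the hypothesis of the main theorem is never vacuous.

## 3 Connections to existing results

The theorem in [9] fixes $n$ before choosing $\delta$, and its proof gives a constant that depends on $n$. The discussion preceding it, however, calls $\delta$ an absolute constant. The following example, verified in Appendix B, shows that the dependence cannot be removed.

**Theorem 3.1.** *Suppose that $\rho\ge1$ and $n>6\rho^2+2$. Then the instance*

$$
C=\frac{nC^0+9e_1e_1^T}{n+9},\qquad u^*=\frac{(\rho,1,\dots,1)^T}{n+\rho-1}
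$$

*has a spurious local minimum, and*

$$
\mathbb D_{\alpha^*}(C,u^*)\le\frac{n+\max\{9,\rho-1\}}{4\alpha^*}.
$$

Taking $\rho=1$ forces $\delta<1/4+9/(4n)$ for all $n\ge9$.

The example also answers, for $\alpha=\alpha^*$, the first part of the question at the start of [9, Section 4]. That question asks whether $\mathbb D_\alpha\le\delta\mu n/\alpha$ excludes SSCPs for some constant $\delta>0$, where $\mu=n\|u^*\|_\infty^2/\|u^*\|_2^2$ is the incoherence. Our instances satisfy $\mathbb D_{\alpha^*}\le n/(2\alpha^*)$ and $\mu\ge6\rho^2/7$. Since $\rho$ is arbitrary, no $\delta$ independent of $n$ has this property.

## 4 Theoretical results for general instances

### 4.1 Small complexity case

The main theorem is [9, Theorem 4.1], with a stronger conclusion.

**Theorem 4.1.** *For every $n\ge5$ there is a constant $\delta>1/4$ with the following property. If $(C,u^*)\in\mathcal P$ and*

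$$
\mathbb D_{\alpha^*}(C,u^*)\le\delta n/\alpha^*,
$$

*then the only critical points of $g$ are $0$ and $\pm u^*$, and the Hessian at $0$ has a negative eigenvalue. In particular, the instance has no SSCPs.*

The following lemma supplies the open condition.

**Lemma 4.1.** *Suppose that $n\ge3$, that $u^*$ has no zero entry, and that*

$$
z^TCz<0\quad\text{for all } z\ne0\text{ with }\mathbf 1^Tz=0. \tag{4.1}
$$

*Then the only critical points of $g$ are $0$ and $\pm u^*$, and the Hessian at $0$ has a negative eigenvalue.*

*Proof.* Taking $z=e_i-e_j$ in (4.1) shows that $C_{ij}>0$ for $i\ne j$. The function $g(tu^*)=(t^2-1)^2g(0)$ therefore has negative second derivative at $t=0$, which proves the claim about the Hessian.

Now let $u\ne0$ be a critical point, so that

$$
\sum_jC_{ij}(u_iu_j-u_i^*u_j^*)u_j=0,\qquad i\in[n]. \tag{4.2}
$$

**Step I: signs.** Put $y_i:=u_iu_i^*$. Multiplying (4.2) by $u_i$ gives

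$$
y_i(Cy)_i=u_i^2\sum_jC_{ij}u_j^2\ge0.
$$

Write $y=p-q$, where $p,q\ge0$ have disjoint supports. The last display implies $p^TCy\ge0\ge q^TCy$. In other words, both $p^TCp$ and $q^TCq$ are at least $p^TCq$. Hence, for every real $t$,

$$
(p-tq)^TC(p-tq)\ge(1-t)^2\,p^TCq\ge0.
$$

If $p$ and $q$ were both nonzero, the choice $t=\|p\|_1/\|q\|_1$ would contradict (4.1). After replacing $u$ by $-u$ if necessary, we thus have $y\ge0$ and $y\ne0$.

If some $u_i$ were zero, then (4.2) would give $(Cy)_i=0$. This is impossible because the off-diagonal weights are positive. So $x_i:=u_i/u_i^*>0$ for all $i$.

**Step II: magnitudes.** Multiply (4.2) by $2u_i\log x_i$ and sum over $i$. By the symmetry of $C$,

$$
\sum_{i,j}C_{ij}\,y_iy_j\,(x_ix_j-1)\log(x_ix_j)=0.
$$

Since $(t-1)\log t>0$ for positive $t\ne1$, we get $x_ix_j=1$ for all $i\ne j$. As $n\ge3$ and $x>0$, this forces $x=\mathbf 1$. Thus $u=u^*$. ∎

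*Proof of Theorem 4.1.* Let $\mathcal U\subset\mathcal P$ be the set of instances satisfying the hypotheses of Lemma 4.1. It is open in $\mathcal P$, because negative definiteness on a fixed subspace is an open condition. If $\mathbf 1^Tz=0$, then $z^TC^0z=-\|z\|_2^2/[n(n-1)]$. So, by Lemma 2.1, the set $\mathcal U$ contains every instance with $\mathbb T_{\alpha^*}\ge4\alpha^*/n$.

The maximum $\tau$ of the continuous function $\mathbb T_{\alpha^*}$ on the non-empty compact set $\mathcal P\setminus\mathcal U$ is therefore less than $4\alpha^*/n$. Choose $\delta>1/4$ with $\alpha^*/(\delta n)>\tau$. Every instance with $\mathbb D_{\alpha^*}\le\delta n/\alpha^*$ then lies in $\mathcal U$, and Lemma 4.1 applies. ∎

This completes the proof of the main theorem. The analogue for $\alpha^\diamond$ is proved in Appendix C.

**Theorem 4.2.** *For every $n\ge5$ there is a constant $\delta>1/4$ such that no instance with*

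$$
\mathbb D_{\alpha^\diamond}(C,u^*)\le\frac{\delta n(n+2)}{n-1}
$$

*has an SSCP.*

This implies [9, Theorem 4.2], which is stated with $n+1$ in the denominator.

### 4.2 Large complexity case

Let $\mathcal{SD}$ be the set of anchored instances whose graph $\mathbb G_1$ is disconnected. Let $\mathcal{SD}_\epsilon$ be the subset on which every nonzero entry of $C$ and $u^*$ has absolute value at least $\epsilon$. As in [9], define $\mathbb D_{\alpha,\epsilon}$ by replacing $\mathcal D$ with $\mathcal{SD}_\epsilon$ in Definition 2.1. We set it to $0$ if that set is empty.

The following result from [9, Section 4.2] was proved there by a Hessian computation and the implicit function theorem. Continuity is enough.

**Theorem 4.3.** *Fix $n$, $\alpha\in(0,1)$ and $\epsilon>0$. There is a constant $\Delta>0$ such that every instance with $\mathbb D_{\alpha,\epsilon}(C,u^*)\ge\Delta$ has a spurious local minimum.*

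*Proof.* Take $(C,u^*)\in\mathcal{SD}$. By Lemma 2.2, the objective has finitely many zeros, and one of them, $v$, differs from $\pm u^*$. Choose a closed ball $B$ centered at $v$ that contains no other zero. Then

$$
g(v;C,u^*)<\min_{u\in\partial B}g(u;C,u^*),\qquad \pm u^*\notin B.
$$

Both conditions persist for nearby instances. For each of those, a minimizer of the objective over $B$ is interior and is a spurious local minimum. Thus $\mathcal{SD}$ lies in an open set $\mathcal O\subset\mathcal P$ of instances with spurious local minima.

Membership in $\mathcal{SD}$ depends only on the zero pattern of $(C,u^*)$. Hence $\mathcal{SD}_\epsilon$ is a finite union of compact sets, one for each pattern. It follows that, for some $\eta>0$, every instance within weighted distance $\eta$ of $\mathcal{SD}_\epsilon$ lies in $\mathcal O$. Take $\Delta=1/\eta$. ∎

The endpoints of the range of $\alpha$ must be excluded. Indeed, $(I/n,\mathbf 1/n)\in\mathcal{SD}_\epsilon$ for $n\geq2$ and $\epsilon\le1/n$. So $\mathbb D_{1,\epsilon}(I/n,e_1)$ and $\mathbb D_{0,\epsilon}(\mathbf 1\mathbf 1^T/n^2,\mathbf 1/n)$ are infinite, although neither instance has a spurious local minimum.

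## 5 Conclusions

Near the instances that minimize $\mathbb D_{\alpha^*}$, the weight matrix is negative definite on $\mathbf 1^\perp$. This fixes the signs of a nonzero critical point, and the gradient equations then fix its magnitudes. The main theorem of [9] follows by compactness. Like the original proof, ours gives no explicit value of $\delta$. Theorem 3.1 shows that $\delta-1/4=O(1/n)$, and we leave open whether this order is attained.

## References

1. R. B. Bapat and T. E. S. Raghavan, *Nonnegative Matrices and Applications*. Cambridge University Press (1997).
2. S. Fattahi and S. Sojoudi, Exact guarantees on the absence of spurious local minima for non-negative rank-1 robust principal component analysis. *J. Mach. Learn. Res.* 21 (2020). arXiv:1812.11466.
3. R. Ge, C. Jin and Y. Zheng, No spurious local minima in nonconvex low rank problems: a unified geometric analysis. *ICML* (2017). arXiv:1704.00708.
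4. N. Gillis and F. Glineur, Low-rank matrix approximation with weights or missing data is NP-hard. *SIAM J. Matrix Anal. Appl.* 32 (2011). arXiv:1012.0197.
5. Q. Li, Z. Zhu and G. Tang, The non-convex geometry of low-rank matrix optimization. *Inf. Inference* 8 (2019). arXiv:1611.03060.
6. Y. Ma, A. Olshevsky, V. Saligrama and C. Szepesvári, Gradient descent for sparse rank-one matrix completion for crowd-sourced aggregation of sparsely interacting workers. *J. Mach. Learn. Res.* 21 (2020). arXiv:1904.11608.
7. J. Renegar, Linear programming, complexity theory and elementary functional analysis. *Math. Program.* 70 (1995).
8. B. Yalcin, H. Zhang, J. Lavaei and S. Sojoudi, Factorization approach for low-complexity matrix completion problems: exponential number of spurious solutions and failure of gradient methods. *AISTATS* (2022). arXiv:2110.10279.
9. H. Zhang, B. Yalcin, J. Lavaei and S. Sojoudi, A new complexity metric for nonconvex rank-one generalized matrix completion. *Math. Program.* (2024), 227–268. doi:10.1007/s10107-023-02008-5. Statements and numbering refer to arXiv:2204.02364.

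## Appendix A: Proofs in Section 2

### A.1 Proof of Lemma 2.2

The listed vectors are clearly zeros of $g$. Conversely, let $g(u)=0$ and put $x_i=u_i/u_i^*$ for $i\in S$. Then $x_ix_j=1$ along every edge of $\mathbb G_1$. Each vertex lies on a closed walk of odd length, so $x_i=1/x_i$. Hence $x$ takes a constant value $\pm1$ on each component.

For $i\notin S$, choose $j\in S$ with $C_{ij}>0$. Then $u_iu_j=0$ and $u_j\ne0$, so $u_i=0$. ∎

### A.2 Proof of Lemma 2.3

We count deleted edges, as in [9, Appendix B.2]. Let $(\tilde C,\tilde u^*)\in\mathcal D$. Suppose that the support $S$ of $\tilde u^*$ has $k$ elements and that $\tilde C$ vanishes on exactly $m$ pairs.

If two arrays have unit $\ell_1$-norm and the second vanishes on some index set, their distance is at least twice the mass of the first on that set. Therefore

$$
\alpha^*\|C-\tilde C\|_1+(1-\alpha^*)\|u^*-\tilde u^*\|_1
\ge\frac{4\alpha^*s}{n(n-1)}\left[m+(n-k)+\frac{n-k}{n-4}\right].
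$$

It suffices to show that the bracket is at least $n-1$. This is clear if $m\ge k-1$.

Suppose that $m\le k-2$. Every cut of $S$ contains at least $k-1$ pairs, so the graph $\mathbb G_1$ of $(\tilde C,\tilde u^*)$ is connected. Likewise, every index outside $S$ has positive weight to some index in $S$. Since the instance is degenerate, Lemma 2.2 forces $\mathbb G_1$ to be bipartite. If its parts have sizes $k_1,k_2\geq1$, then

$$
m\ge\binom{k_1}2+\binom{k_2}2\ge(k_1-1)+(k_2-1)=k-2.
$$

Equality must hold, so $m=k-2$ and $k_1,k_2\le2$. Thus $k\le4$, and the bracket equals $n-2+(n-k)/(n-4)\ge n-1$. ∎

## Appendix B: Proofs in Section 3

### B.1 Proof of Theorem 3.1

The complexity bound is Lemma 2.3 with $s=n/(n+\max\{9,\rho-1\})$.

In the variables $x_i=u_i/u_i^*$, the objective is a positive multiple of

$$
f(x)=\sum_{\substack{i,j\ge2\\ i\ne j}}(x_ix_j-1)^2+2\rho^2\sum_{j\ge2}(x_1x_j-1)^2+9\rho^4(n-1)(x_1^2-1)^2.
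$$

The sublevel set $L:=\{f\le8\rho^2(n-1)\}$ contains $(-1,1,\dots,1)$. On $L$ we have $(x_1^2-1)^2\le8/9$, so $|x_1|$ is bounded above and bounded away from zero. The middle sum then bounds the other coordinates. Thus $L$ is compact.

Put $\sigma:=\sum_{j\ge2}x_j$. If $\sigma=0$, applying $(t-1)^2\ge1-2t$ to the two sums gives

$$
f(x)\ge(n-1)(n-2)+2\rho^2(n-1)>8\rho^2(n-1).
$$

Hence $x_1\sigma\ne0$ on $L$, and $L\cap\{x_1\sigma<0\}$ is compact and non-empty. A minimizer of $f$ on this set also minimizes $f$ on the open set $\{x_1\sigma<0\}$. That open set excludes $\pm\mathbf 1$, so the minimizer is a spurious local minimum. ∎

## Appendix C: Proofs in Section 4

### C.1 Proof of Theorem 4.2

Put $h:=(n-1)/n^2$, so that $1/(4\alpha^\diamond h)=n(n+2)/[4(n-1)]$. Consider the open set

$$
\mathcal V:=\Big\{(C,u^*)\in\mathcal P:\ 2\max_{i,j}C_{ij}<3\min_{i,j}C_{ij}\Big\}.
$$

By the compactness argument used for Theorem 4.1, it suffices to prove two facts: $\mathcal V$ contains every instance with $\mathbb T_{\alpha^\diamond}\ge4\alpha^\diamond h$, and no instance in $\mathcal V$ has an SSCP.

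**Step I.** Suppose that $\mathbb T_{\alpha^\diamond}(C,u^*)\ge4\alpha^\diamond h$. Concentrate $u^*$ on a pair $\{i,j\}$. There are then two ways to reach a degenerate instance.

- Move the weight of $\{i,j\}$ to the diagonal, which permits a sign flip. As in (2.1), zero entries of $u^*$ are handled by continuity.
- Move $C_{ii}$ and $C_{jj}$ onto $\{i,j\}$, which permits doubling one entry and halving the other.

Since $(1-\alpha^\diamond)/(2\alpha^\diamond)=1/n$, these give

$$
C_{ij}+\frac{1-a_i-a_j}n\ge h,\qquad \frac{C_{ii}+C_{jj}}2+\frac{1-a_i-a_j}n\ge h. \tag{C.1}
$$

Averaging over pairs shows that the off-diagonal entries and the diagonal entries of $C$ each have mean at least $1/n^2$. Since $\|C\|_1=1$, equality holds throughout (C.1). In particular $\sum_ir_i=nh$, and (2.1) gives $r_i=h$ for every $i$.

Summing the first equality in (C.1) over $j\ne i$ yields

$$
h+\frac{(n-2)(1-a_i)}n=(n-1)h,
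$$

so $a_i=1/n$. The equalities in (C.1) now give $C=\mathbf 1\mathbf 1^T/n^2$. Hence the instance lies in $\mathcal V$.

**Step II.** We follow [3]. Let $u\ne\pm u^*$ be a critical point of an instance in $\mathcal V$, with its sign chosen so that $u^Tu^*\ge0$. Put

$$
v=u-u^*,\qquad R=uu^T-u^*(u^*)^T,\qquad \langle X,Y\rangle_C=\sum_{i,j}C_{ij}X_{ij}Y_{ij},
$$

and let $\|\cdot\|_C$ be the associated norm. Then

$$
g(u+tv)=\|R+t(R+vv^T)+t^2vv^T\|_C^2.
$$

The coefficient of $t$ vanishes, so $\langle R,vv^T\rangle_C=-\|R\|_C^2$. The coefficient of $t^2$ is therefore $\|vv^T\|_C^2-3\|R\|_C^2$. Moreover,

$$
\|vv^T\|_F^2\le\|u-u^*\|_2^2\,\|u+u^*\|_2^2
=(\|u\|_2^2+\|u^*\|_2^2)^2-4(u^Tu^*)^2\le2\|R\|_F^2.
$$

So the coefficient of $t^2$ is at most $(2\max C_{ij}-3\min C_{ij})\|R\|_F^2<0$, and $u$ is not an SSCP. ∎
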